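# Polynomial Approximation of Incompressible Dynamics on an Invariant Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a vector field is divergence-free and leaves a compact semialgebraic set $B\subset\mathbb R^n$ invariant. Can it be approximated uniformly by polynomial fields with both properties? We give a complete answer for *conical* sets, a class that includes convex polytopes and basic semialgebraic sets whose active constraints have independent gradients. Let $Z\subset\mathbb C^n$ be the Zariski closure of $\partial B$. Approximation is possible exactly when the field is tangent to $Z$ within $B$ and has zero flux through every cross-section whose rim bounds in $Z$. For inequalities in general position every rim bounds, so no such polynomial field has net flux around a hole. Rational fields remove the flux condition. For connected planar sets we also allow arbitrary singularities. Finally, in every even dimension $n\ge4$ we give a smooth convex set on which polynomial approximation cannot preserve both invariance and Hamiltonian structure.

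## 1. Motivation and Main Results

Fix $n\ge 2$ and a *domain* $B\subset\mathbb R^n$, by which we mean a nonempty compact semialgebraic set that is the closure of its interior. Vector fields are continuously differentiable near $B$ and are compared in the norm $\|f\|_B:=\max_{x\in B}\|f(x)\|$. We call $f$ *admissible* if it satisfies two pieces of side information:

(i) trajectories of $f$ that start in $B$ stay in $B$;

(ii) $\operatorname{div}f=0$ on $B$.

In the plane, the polynomial fields satisfying (ii) are the Hamiltonian ones. In space, (i) and (ii) describe an incompressible fluid or a magnetic field confined to a vessel.

Ahmadi and El Khadir (2020, 2023) learn dynamical systems by fitting polynomial fields subject to side information. Their density theorem preserves one constraint exactly, for instance invariance or Hamiltonian structure. Several constraints are preserved only up to a tolerance. We ask what is lost when (i) and (ii) are both imposed exactly.

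Call $f$ *approximable* if it is a limit in $\|\cdot\|_B$ of admissible polynomial fields. By Gronwall's lemma, trajectories then converge on bounded time intervals too. Approximability turns out to be unstable under small changes of $B$. Consider

$$B_\varepsilon:=\Big\{x\in\mathbb R^n \;\Big|\; 16(x_1^2+x_2^2)-(\|x\|^2+3)^2-\varepsilon\Big(1+\sum_i x_i^4\Big)\ge0\Big\}. \tag{1}$$

The set $B_0$ is a round solid torus, or an annulus if $n=2$. We will see that every admissible field on $B_0$ is approximable. Yet one smooth field $f$, with $\|f\|_{B_0}\le3$, is admissible on $B_\varepsilon$ for all small $\varepsilon>0$ and stays at distance at least $1$ from the admissible polynomial fields on $B_\varepsilon$, whatever their degree. The reason lies in the complex points of the boundary.

### 1.1. Contributions

The boundary $\partial B$ has pure dimension $n-1$. The polynomials that vanish on it are therefore the multiples of one real squarefree polynomial $h$. Let

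$$Z:=\{z\in\mathbb C^n\mid h(z)=0\},\qquad X:=Z\cap B,\qquad U:=B\setminus Z .$$

The set $X$ contains $\partial B$. It is larger if $Z$ passes through the interior of $B$.

We call $B$ *conical* if every point of $X$ is the origin of a real-analytic chart $u$, with a ball as its image, in which

- $h$ is a nowhere-vanishing analytic function times a homogeneous polynomial $g(u)$, and
- $X$ is Zariski dense in the complex cone $\{g=0\}$.

Convex polytopes are conical. So is every *regular basic* domain, meaning a domain $\{h_1\ge0,\dots,h_m\ge0\}$ with polynomial $h_i$ whose active gradients are linearly independent at each of its points. Indeed, if the active $h_i$ are taken as coordinates $u_1,\dots,u_k$, then $g=u_1\cdots u_k$. In both examples $X=\partial B$.

A *cross-section* is a semialgebraic $(n-1)$-chain $\Sigma$ in $B$ whose rim $\partial\Sigma$ lies in $X$. Homology has real coefficients unless stated otherwise. The cross-sections whose rims bound in $Z$ represent the subspace

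$$N:=\ker\big(\partial: H_{n-1}(B,X)\to H_{n-2}(Z)\big).$$

**Theorem 1** *Let $B$ be a conical domain. An admissible field $f$ is approximable if and only if*

*(a) $\langle f,\nabla h\rangle=0$ on $X$, and*

*(b) $f$ has zero flux through every cross-section whose class lies in $N$.*

**Corollary 2** *On a conical domain, all admissible fields are approximable if and only if $Z$ misses the interior of $B$ and $N=0$. If $B$ is also convex, the first condition alone is necessary and sufficient. In particular, all admissible fields are approximable on convex polytopes and on convex regular basic domains.*

We say that nonconstant polynomials $h_1,\dots,h_m$ are in *general position* if the following holds for their homogenizations together with the homogenizing variable $x_0$: at each point of $\mathbb C^{n+1}\setminus\{0\}$, those that vanish have independent gradients. By Bertini's theorem, for fixed degrees this fails only on a proper algebraic set of coefficients.

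**Theorem 3** *Let $h_1,\dots,h_m$ be in general position, and let $B=\{h_1\ge0,\dots,h_m\ge0\}$ be nonempty and compact. An admissible field is approximable if and only if it has zero flux through every cross-section. All admissible fields are approximable if and only if $H_1(\operatorname{int}B)=0$.*

Allowing a denominator removes condition (b).

**Theorem 4** *Let $B$ be a conical domain. An admissible field is a uniform limit of admissible rational fields without poles on $B$ if and only if it satisfies (a). On a regular basic domain, every admissible field is such a limit.*

For Hamiltonian structure in higher dimension, even a smooth convex set can be an obstacle.

**Theorem 5** *For every even $n\ge4$ there are a concave quartic $h_1$ and a smooth Hamiltonian field $f$ with the following properties. The set $B=\{h_1\ge0\}$ is a regular basic domain, $f$ leaves $B$ invariant, and $\|f-p\|_B\ge1/2$ for every polynomial Hamiltonian field $p$ that leaves $B$ invariant.*

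Proposition 12 treats connected planar domains without the conical assumption. We do not treat nonconical domains for $n\ge3$, and we give no degree bounds.

### 1.2. Related work

Besides Ahmadi and El Khadir (2020, 2023), the closest work we know is that of Chu and Kaji (2026). They interpolate finitely many data by polynomial fields tangent to the boundary of a convex polyhedral domain, including divergence-free ones. Condition (b) is vacuous on those domains.

The requirement that $Z$ miss the interior is close to the notion of an algebraic interior of Helton and Vinnikov (2007). Cycles of a real algebraic set that bound in a complexification have been studied in real algebraic geometry; see Ozan (2001). For $n=2$, the necessity of (b) reduces to the classical fact that a polynomial that is constant on an arc of an irreducible curve is constant on the whole curve. Our sufficiency proof uses Whitney's spectral theorem and the algebraic de Rham theorem, both recalled below.

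## 2. Preliminary: The Flux of a Vector Field

We first turn invariance into an equation.

**Proposition 6** *Let $B$ be a domain. The flow of an admissible field $f$ preserves $\partial B$, so $\langle f,\nabla h\rangle=0$ on $\partial B$. If $q$ is a polynomial field and $D$ is a polynomial without zeros on $B$, then $q/D$ is admissible if and only if it is divergence-free and $h$ divides $\langle q,\nabla h\rangle$.*

**Proof** Cut $f$ off away from $B$, so that its flow $\varphi_t$ consists of diffeomorphisms of $\mathbb R^n$. For $t\ge0$, the set $\varphi_t(B)$ is a closed subset of $B$. By Liouville's formula it has the same volume as $B$. Since $B$ is the closure of its interior, $\varphi_t(B)=B$, and hence $\varphi_t(\partial B)=\partial B$. This proves the first claim and the "only if" part of the second.

Conversely, divisibility gives an equation $\dot h=ah$ along trajectories, with $a$ continuous near $B$. A trajectory that starts in $U$ therefore cannot reach $Z\supset\partial B$, so it stays in $B$. Since $U$ is dense in $B$, the same holds for all trajectories that start in $B$. ■

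To a field $f$ we attach the $(n-1)$-form $\omega_f:=\iota_f\,dx$, where $dx=dx_1\wedge\dots\wedge dx_n$. Then

$$d\omega_f=(\operatorname{div}f)\,dx,\qquad dh\wedge\omega_f=\langle f,\nabla h\rangle\,dx,$$

and the flux of $f$ through $\Sigma$ is $\int_\Sigma\omega_f$. Our chains are finite combinations of simplices of semialgebraic triangulations. They have finite volume, compute singular homology, and satisfy Stokes' formula (Bochnak et al., 1998; Ohmoto and Shiota, 2017). The next lemma lets us ignore singular points when integrating.

**Lemma 7** *Let $Y$ be a semialgebraic set and $Y^*\subset Y$ a dense semialgebraic submanifold. If a continuous form defined near $Y$ pulls back to zero on $Y^*$, then its integral over every chain in $Y$ is zero.*

**Proof** Take a Whitney stratification of $Y$ compatible with $Y^*$ and with the chain. A point $y$ of a stratum $S$ is a limit of points of one stratum $S'\subset Y^*$. Along a subsequence, the tangent spaces of $S'$ converge to a space on which the form vanishes. By Whitney's condition (a), this space contains $T_yS$. The form thus pulls back to zero on every stratum. ■

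Now let $B$ be conical. In a conical chart, $U$ is a union of components of $\{g\ne0\}$. Its closure $B$ is therefore a cone, and so is $X$. Zariski density means that each irreducible factor of $g$ vanishes on an $(n-1)$-dimensional part of $X$. Since the singular locus of $Z$ has dimension at most $n-2$, this has two consequences. First, $g$ is squarefree. Second, the manifold

$$X^*:=\{x\in X\mid \nabla h(x)\ne0,\text{ and } X=Z\cap\mathbb R^n\text{ near }x\}$$

is dense in $X$. A continuous form $\beta$ thus pulls back to zero on $X^*$ exactly when $dh\wedge\beta=0$ on $X$.

If $f$ satisfies (ii) and (a), then Stokes' formula and Lemma 7 show that its flux defines a linear functional

$$\Phi_f:H_{n-1}(B,X)\to\mathbb R,\qquad \Phi_f(\Sigma):=\int_\Sigma\omega_f .$$

The set $U$ is open in $\mathbb R^n$ and the pair $(B,X)$ is triangulable. De Rham's theorem and Poincaré duality therefore give

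$$H_{n-1}(B,X)^*\cong H^{n-1}_c(U)\cong H_1(U), \tag{2}$$

where the first isomorphism is integration. In particular, every functional on $H_{n-1}(B,X)$ is the flux of a smooth divergence-free field with compact support in $U$. Such a field is admissible.

## 3. Proof of Theorem 1

We start with necessity. We then approximate fields with zero flux, and finally reduce to that case by subtracting a polynomial field. The domain is conical in Sections 3.1–3.3.

### 3.1. If $f$ is approximable

Conditions (a) and (b) pass to uniform limits, so it is enough to check them for an admissible polynomial field $p$. By Proposition 6, $\langle p,\nabla h\rangle$ vanishes on all of $Z$. This gives (a). It also shows that $\omega_p$, viewed as a holomorphic form on $\mathbb C^n$, pulls back to zero on the smooth locus of $Z$.

Let $\Sigma$ be a cross-section with $\partial\Sigma=\partial\Sigma'$ for a chain $\Sigma'$ in $Z$. The form $\omega_p$ is closed on $\mathbb C^n$, hence exact, and $\Sigma-\Sigma'$ is a cycle. Therefore

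$$\int_\Sigma\omega_p=\int_{\Sigma'}\omega_p=0,$$

where the last equality is Lemma 7 applied to $Z\subset\mathbb R^{2n}$. This is (b).

### 3.2. If $f$ has zero flux

**Proposition 8** *Suppose $f$ satisfies (ii) and (a), and $\Phi_f=0$. Then there is a $C^1$ form $\beta$ of degree $n-2$ on $\mathbb R^n$ such that $d\beta=\omega_f$ on $B$ and $dh\wedge\beta=0$ on $X$.*

**Proof** Let $\mathcal C^k$ be the sheaf on $B$ of $k$-forms $\beta$ such that $\beta$ and $d\beta$ are locally restrictions of $C^1$ forms, and $\beta$ pulls back to zero on $X^*$. Here $d\beta$ does not depend on the extension, because $B$ is the closure of its interior. These sheaves form a complex. They are fine, since they are stable under multiplication by smooth functions.

We claim that $\mathcal C^\bullet$ resolves the constant sheaf $\mathbb R$ on $U$, extended by zero to $B$. At points of $U$ this is the Poincaré lemma. At a point of $X$, work in a conical chart. A closed section of $\mathcal C^0$ is constant along rays and vanishes at the origin, so it is zero.

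Let $\omega$ be a closed section of $\mathcal C^k$ with $k\ge1$. Extend it to a $C^1$ form on a small ball and set

$$(T\omega)_u(v_1,\dots,v_{k-1}):=\int_0^1t^{k-1}\,\omega_{tu}(u,v_1,\dots,v_{k-1})\,dt .$$

The form $T\omega$ is $C^1$, and $dT\omega+Td\omega=\omega$. Since $B$ is a cone on which $d\omega=0$, we have $dT\omega=\omega$ on $B$. Since $X^*$ is a cone, its tangent space is constant along rays and contains the radial direction. Hence $T\omega$ pulls back to zero on $X^*$. This proves the claim.

The smooth forms that vanish near $X$ give a second fine resolution of the same sheaf, contained in the first. The inclusion therefore induces an isomorphism from $H_c^\bullet(U)$ onto the cohomology of $\mathcal C^\bullet(B)$. As $\omega_f$ is a closed section of $\mathcal C^{n-1}$, we can write

$$\omega_f=\theta+d\beta',$$

with $\theta$ smooth, closed and compactly supported in $U$, and $\beta'\in\mathcal C^{n-2}(B)$. Extend $\beta'$ to $\mathbb R^n$ by a partition of unity.

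By Lemma 7, $\int_\Sigma d\beta'=\int_{\partial\Sigma}\beta'=0$ for every cross-section $\Sigma$. So $\theta$ has zero flux, and (2) gives $\theta=d\beta''$ with $\beta''$ compactly supported in $U$. Take $\beta=\beta'+\beta''$. ■

Let $K$ be the $\mathbb R[x]$-module of polynomial $(n-2)$-forms $\eta$ such that $h$ divides $dh\wedge\eta$.

**Proposition 9** *Let $\beta$ be a $C^1$ form of degree $n-2$ on $\mathbb R^n$ with $dh\wedge\beta=0$ on $X$. Then $\beta$ is a limit of elements of $K$, uniformly on $B$ together with first derivatives.*

The proof relies on the following classical result.

**Theorem 10 (Whitney's spectral theorem; Whitney, 1948; Malgrange, 1966, Chapter II)** *Let $M$ be a $C^1(\mathbb R^n)$-submodule of $C^1(\mathbb R^n,\mathbb R^s)$. Suppose that at each point, the $1$-jet of $\beta\in C^1(\mathbb R^n,\mathbb R^s)$ is the $1$-jet of some element of $M$. Then $\beta$ lies in the closure of $M$ for $C^1$ convergence on compact sets.*

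**Proof** (of Proposition 9) Let $\eta_1,\dots,\eta_r$ generate $K$. Let $M$ be the $C^1(\mathbb R^n)$-module generated by the $\eta_j$ and by all $C^1$ forms of degree $n-2$ that vanish near $B$. Outside $B$, every jet comes from $M$. The same is true on $U$, because $K$ contains $h$ times every constant form.

Fix $x\in X$. In a conical chart at $x$, write $\beta=\beta_0+\beta_1+o(\|u\|)$, where $\beta_0$ has constant coefficients and $\beta_1$ has linear coefficients. For $u\in X$ and $0<t\le1$ we have $dg(tu)\wedge\beta(tu)=0$. By homogeneity of $g$,

$$dg(u)\wedge\big(\beta_0+t\beta_1(u)+o(t)\big)=0 .$$

It follows that $dg\wedge\beta_0$ and $dg\wedge\beta_1$ vanish on $X$. They are polynomial in $u$, the set $X$ is Zariski dense in $\{g=0\}$, and $g$ is squarefree. Hence both are divisible by $g$.

The analytic germ $\eta=\beta_0+\beta_1$ therefore solves $dh\wedge\eta=h\tau$ for some analytic germ $\tau$. In the original coordinates, this is a linear system in $(\eta,\tau)$ with polynomial coefficients. The ring of analytic germs at $x$ is flat over $\mathbb R[x]$, so analytic solutions are generated by polynomial ones. Thus $\eta=\sum_ja_j\eta_j$ with analytic germs $a_j$. Since $\beta$ and $\eta$ have the same $1$-jet at $x$, this jet comes from $M$.

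By Theorem 10, $\beta$ is a $C^1$ limit on $B$ of sums $\sum_j\phi_j\eta_j$ with $\phi_j\in C^1(\mathbb R^n)$. It remains to replace each $\phi_j$ by a polynomial that is $C^1$-close to it on $B$. ■

For $\eta\in K$, the field $p$ defined by $\omega_p=d\eta$ is admissible. It is clearly divergence-free. Moreover, wedging $dh\wedge\eta=h\tau$ with $dh$ gives $dh\wedge\tau=0$, so differentiating the same identity gives $dh\wedge d\eta=-h\,d\tau$. Proposition 6 then applies.

Propositions 8 and 9 now show that **every field satisfying (ii), (a) and $\Phi_f=0$ is approximable.**

### 3.3. If $f$ has nonzero flux

Here we use the algebraic de Rham theorem, in the following form.

**Theorem 11 (Grothendieck, 1966; Hartshorne, 1975)** *Let $Z=\{h=0\}\subset\mathbb C^n$ be a hypersurface, possibly singular, and let $c$ be a linear functional on $H_k(Z;\mathbb C)$. There is a $k$-form $\alpha$ with complex polynomial coefficients such that $h$ divides $d\alpha$ and $\int_\gamma\alpha=c(\gamma)$ for every $k$-cycle $\gamma$ in $Z$.*

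This is how the statement follows from the cited work. By Hartshorne (1975, Theorem IV.1.1), the $h$-adic completion of the complex of polynomial forms computes $H^\bullet(Z;\mathbb C)$. The isomorphism passes through the completed complex of holomorphic forms, which resolves the constant sheaf on $Z$. Integration maps this resolution to the resolution by cochains and fixes the constants (see Bloom and Herrera, 1969). The class of a closed formal form is therefore given by its periods. Truncating that form modulo $h^2$ yields $\alpha$.

Let $f$ be admissible and satisfy (a) and (b). By (b), the functional $\Phi_f$ factors through $\partial:H_{n-1}(B,X)\to H_{n-2}(Z)$. Write $\Phi_f=c\circ\partial$ with $c$ a real functional on $H_{n-2}(Z)$, and let $\alpha$ be given by Theorem 11.

Let $\alpha'$ be obtained by taking real parts of the coefficients of $\alpha$, and define $p$ by $\omega_p=d\alpha'$. Since $h$ is real, it divides $p$. So $p$ is an admissible polynomial field. For every cross-section $\Sigma$, the rim $\partial\Sigma$ lies in $\mathbb R^n$, and therefore

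$$\Phi_p(\Sigma)=\int_{\partial\Sigma}\alpha'=\operatorname{Re}\int_{\partial\Sigma}\alpha=\Phi_f(\Sigma).$$

By Section 3.2, $f-p$ is approximable. Admissible polynomial fields form a vector space by Proposition 6, so $f$ is approximable as well. This proves Theorem 1. ■

**Proof** (of Corollary 2) If $X=\partial B$, then (a) always holds by Proposition 6. If also $N=0$, then (b) always holds.

If $Z$ meets the interior of $B$, then so does $X^*$. Choose a smooth $(n-2)$-form $\beta$ supported in the interior, with $dh\wedge d\beta\ne0$ at some point of $X^*$. The field with $\omega_f=d\beta$ is admissible and violates (a). If $N\ne0$, then (2) provides an admissible field that violates (b).

Finally, if $B$ is convex and $X=\partial B$, then $U$ is convex and (2) gives $N=0$. ■

### 3.4. If $B$ is planar, with arbitrary singularities

In the plane the potential $\beta$ is the Hamiltonian itself, and the conical assumption can be dropped.

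**Proposition 12** *Let $B\subset\mathbb R^2$ be a connected domain, and let $\omega_f=dH$ with $H\in C^2(\mathbb R^2)$. Then $f$ is approximable if and only if $H$ is constant on $B\cap Z'$ for every connected component $Z'$ of $Z$, and $f$ vanishes at every singular point of $Z$ in $B$.*

**Proof** Each irreducible component of $Z$ contains a real arc, so each $Z'$ has a real squarefree equation $h'$.

Let $p$ be an admissible polynomial field, with $\omega_p=dH_p$. By Proposition 6, $H_p$ is constant on each irreducible component of $Z$, and hence on each $Z'$. Thus $H_p$ is a constant plus a multiple of $h'$, and $p$ vanishes at the singular points of $Z'$. Both properties pass to uniform limits, because differences of values of $H_p$ are integrals of $\omega_p$ along semialgebraic paths in $B$.

For the converse, note that the polynomials $h'$ are pairwise comaximal. The Chinese remainder theorem gives a real polynomial $H_0$ that is congruent, modulo each $h'$, to the value of $H$ on $B\cap Z'$. Then $H-H_0$ vanishes on $X$. At a singular point of $Z$ in $B$, its $1$-jet is zero. Any other point of $X$ is the endpoint of an arc in $X$, so there the $1$-jet is a multiple of that of $h$.

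As in Proposition 9, Theorem 10 yields polynomials $q$ such that $H_0+hq\to H$ in $C^1$ on $B$. Each $H_0+hq$ is locally constant on $Z$, so its Hamiltonian field is admissible. ■

## 4. Proof of Theorem 3

General position and Euler's identity show that $B$ is a regular basic domain. In particular, $X=\partial B$ and $U=\operatorname{int}B$. Each hypersurface $Z_i:=\{h_i=0\}\subset\mathbb C^n$ has a smooth projective closure and is therefore irreducible. So $Z$ is the union of those $Z_i$ that meet $B$.

We will show that the reduced homology $\tilde H_{n-2}(Z)$ vanishes. Then $N=H_{n-1}(B,X)$, and the result follows from Theorem 1, Corollary 2 and (2).

For a nonempty index set $I$, put $Z_I:=\bigcap_{i\in I}Z_i$ and $e:=n-|I|$. We first check that

$$\tilde H_k(Z_I)=0\qquad\text{for } k<e, \tag{3}$$

where $\tilde H_{-1}$ vanishes exactly for nonempty sets. For $e<0$ there is nothing to prove. For $e=0$, the projective intersection is nonempty and has no point at infinity.

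For $e\ge1$, we have $Z_I=Y\setminus D$, where $Y$ is a smooth connected projective complete intersection and $D$ is a smooth hyperplane section. Thus $Z_I$ is connected. For $0<k<e$, consider the Gysin sequence

$$H^{k-2}(D)\to H^k(Y)\to H^k(Z_I)\to H^{k-1}(D)\to H^{k+1}(Y).$$

By the Lefschetz hyperplane theorem, each of $H^k(Y)$ and $H^{k-1}(D)$ is either zero or spanned by a power of the hyperplane class. The first map is therefore onto and the last is one-to-one. This proves (3).

Next, for disjoint index sets $I$ and $J\neq\emptyset$, put $W_{I,J}:=\bigcup_{j\in J}Z_{I\cup\{j\}}$. We claim that $\tilde H_k(W_{I,J})=0$ for $k<n-|I|-1$. For $|J|=1$ this is (3). Otherwise, choose $j\in J$ and set $J'=J\setminus\{j\}$. Then $W_{I,J}$ is the union of $W_{I,J'}$ and $Z_{I\cup\{j\}}$, which intersect in $W_{I\cup\{j\},J'}$. The Mayer–Vietoris sequence

$$\tilde H_k(W_{I,J'})\oplus\tilde H_k(Z_{I\cup\{j\}})\to\tilde H_k(W_{I,J})\to\tilde H_{k-1}(W_{I\cup\{j\},J'})$$

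proves the claim by induction on $|J|$. Taking $I=\emptyset$ gives $\tilde H_{n-2}(Z)=0$. ■

**The example in (1).** The set $B_0$ is the tube of radius $1$ around the circle of radius $2$ in the $(x_1,x_2)$-plane. It is a regular basic domain. Let $\Sigma_\varepsilon:=B_\varepsilon\cap\{x_2=0,\ x_1>0\}$. The space $H_{n-1}(B_0,\partial B_0)$ is spanned by $\Sigma_0$. The admissible polynomial field $r(x)=(-x_2,x_1,0,\dots,0)$ has nonzero flux through $\Sigma_0$. Hence $N=0$ by Section 3.1, and all admissible fields on $B_0$ are approximable.

The pencil of quartics in (1) contains the Fermat quartic, which is in general position. So its members are in general position for all but finitely many $\varepsilon$, and in particular for all small $\varepsilon>0$.

Choose a smooth function $0\le\chi\le1$, supported in $\operatorname{int}B_0$ and invariant under the flow of $r$, with $\int_{\Sigma_0}\chi x_1=\operatorname{vol}(\Sigma_0)$. This is possible because $x_1$ has mean $2$ on $\Sigma_0$. For small $\varepsilon>0$, the field $f=\chi r$ is supported in $\operatorname{int}B_\varepsilon$ and is admissible there. If $p$ is an admissible polynomial field on $B_\varepsilon$, Theorem 3 gives

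$$\int_{\Sigma_\varepsilon}(f_2-p_2)=\operatorname{vol}(\Sigma_0)\ge\operatorname{vol}(\Sigma_\varepsilon).$$

Therefore $\|f-p\|_{B_\varepsilon}\ge1$.

## 5. Proof of Theorem 4

Condition (a) is necessary by Proposition 6, and it is automatic when $X=\partial B$. For sufficiency, Section 3.2 reduces the problem to realizing every flux by an admissible rational field. These fields form a vector space, and $H_1(U)$ is spanned by smoothly embedded circles. In view of (2), it is enough to realize the Poincaré dual of one such circle $C\subset U$.

We first construct a smooth map $F:\mathbb R^n\to\mathbb R^{n-1}$ with regular value $0$ and $F^{-1}(0)=C$. The circle bounds a compact connected orientable surface $S\subset\mathbb R^n$. We may take a Seifert surface if $n=3$, and a disk otherwise. Enlarge $S$ by a collar to an open surface $S'$, and write $S=\{\rho\le0\}$ with $0$ a regular value of $\rho:S'\to\mathbb R$.

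The normal bundle of $S'$ is orientable and $S'$ retracts onto a graph, so this bundle is trivial. On a tubular neighborhood $S'\times\mathbb R^{n-2}$, set

$$F_0(s,v):=(\rho(s)+\|v\|^2,\ v).$$

This map has $C$ as its regular zero set, and its first coordinate is positive outside a compact set. Let $0\le\chi\le1$ be a cutoff with compact support in the tubular neighborhood, equal to $1$ near that compact set. Then $F:=\chi F_0+(1-\chi)e_1$ has the required properties.

The map $F$ has no zero on the compact set $X$. Choose a polynomial map $P$ so close to $F$ that no convex combination of the two vanishes on $X$, and define

$$\Psi_P:=\frac{\big(2h^2P,\ \|P\|^2-h^4\big)}{\|P\|^2+h^4}.$$

The denominator has no zero on $B$. The map $\Psi_P$ sends $B$ to the unit sphere $S^{n-1}$ and sends $X$ to the north pole $\nu$.

Let $\sigma$ be the standard volume form of the sphere, scaled to have total mass one, and define $p$ by $\omega_p=\Psi_P^*\sigma$. The field $p$ is rational, divergence-free, and without poles on $B$. The numerator of $\Psi_P-\nu$ is divisible by $h^2$, so the numerator of $p$ is divisible by $h$. By Proposition 6, $p$ is admissible.

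The flux $\Phi_p$ is the pullback under $\Psi_P$ of the generator of $H^{n-1}(S^{n-1},\nu)$. The maps $\Psi_P$ and $\Psi_F$ are homotopic as maps $(B,X)\to(S^{n-1},\nu)$. On $U$, the map $\Psi_F$ is the inverse stereographic projection of $F/h^2$. The south pole is thus a regular value of $\Psi_F$, with preimage $C$. Representing the generator by a form concentrated near the south pole shows that $\Phi_p$ is the Poincaré dual of $\pm[C]$. ■

## 6. Proof of Theorem 5

Group the canonical coordinates of $\mathbb R^n$ into complex numbers $z_1,\dots,z_{n/2}$, and write $J\nabla H$ for the Hamiltonian field of $H$. Define

$$\rho:=|z_1|^2+|z_2|^2,\qquad a+ib:=2z_1\bar z_2,\qquad c:=|z_1|^2-|z_2|^2,\qquad G:=a^2+2b^2 .$$

Then $a^2+b^2+c^2=\rho^2$. The functions $\rho,a,b,c$ generate the polynomials in $(z_1,z_2)$ that are invariant under the circle action $(z_1,z_2)\mapsto e^{it}(z_1,z_2)$. In particular, they Poisson commute with $\rho$ and with $\|x\|^2$. Let

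$$h_1:=1-\|x\|^4-\varepsilon G .$$

The Hessian of $\|x\|^4$ is at least $4\|x\|^2I$, and $G$ is a quartic form. So $h_1$ is concave for small $\varepsilon>0$, which we now fix. The set $B=\{h_1\ge0\}$ is a convex regular basic domain inside the unit ball.

Define $\rho_0>0$ by $\rho_0^2(1+\varepsilon/2)=1$, and consider the curve

$$E:\qquad a^2+b^2+c^2=\rho_0^2,\qquad a^2+2b^2=\rho_0^2/2 .$$

Its projective closure is the intersection of two diagonal quadrics whose coefficient ratios $1,2,0,\tfrac12$ are distinct. It is therefore smooth and irreducible. Its real points form two ovals, one with $c>0$ and one with $c<0$. Let $L:=\{z_j=0\text{ for }j\ge3\}$. The points of $L$ that lie over $E$ belong to $\partial B$. Choose two such points $x_+$ and $x_-$, with $c>0$ and $c<0$ respectively.

Let $\psi(\rho,G)$ be smooth and compactly supported in $\{G<\rho^2\}$, with $\psi(\rho_0,\rho_0^2/2)=1$. Set $H_0:=\psi(\rho,G)$ where $c>0$, and $H_0:=0$ elsewhere. Since $G\ge\rho^2$ when $c=0$, the function $H_0$ is smooth. It is locally a function of $\rho$ and $G$, so it Poisson commutes with $h_1$. The field $f:=J\nabla H_0$ thus leaves $B$ invariant, and

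$$H_0(x_+)-H_0(x_-)=1. \tag{4}$$

Now let $p=J\nabla H$ be a polynomial Hamiltonian field that leaves $B$ invariant. By Proposition 6 its flow preserves $\partial B$, so $\{H,h_1\}=0$ on $\partial B$. Let $\bar H$ be the average of $H$ under the circle action. This action is linear, orthogonal and symplectic, and it preserves $h_1$ and $H_0$. Hence $\bar H$ is a polynomial, $\{\bar H,h_1\}=0$ on $\partial B$, and

$$\|\nabla H_0-\nabla\bar H\|_B\le\|f-p\|_B .$$

On $L$, the function $\bar H$ is a polynomial in $\rho,a,b,c$. The flow of $J\nabla h_1$ preserves $L\cap\partial B$ and $\rho$, and $\bar H$ is constant along its trajectories in $\partial B$. Under this flow, $(a,b,c)$ follows Euler's rigid-body equations: its velocity is a nonzero constant times $(-2bc,\,ac,\,ab)$. This velocity vanishes at no real point of $E$.

It follows that $\bar H$ is constant on an arc of $E$. By irreducibility it is constant on all of $E$, so $\bar H(x_+)=\bar H(x_-)$. The segment from $x_-$ to $x_+$ lies in $B$ and has length at most $2$. Together with (4), this gives

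$$1\le2\,\|\nabla H_0-\nabla\bar H\|_B\le2\,\|f-p\|_B .\qquad ■$$
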